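\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\title{The Size of Approximate Solutions to Polyhedral Convex Set Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}
\maketitle

\begin{abstract}
The worst-case number of minimizers needed to attain the infimum of a polyhedral convex set optimization problem within an error $\eps$ is determined up to constant factors. For $n$ variables and $q$ objectives it is $\eps^{-(q-1)/2}$ if $q<2n+1$ and $\eps^{-n}$ if $q>2n+1$. For $q=2n+1$ these two expressions agree, but both are too large: the correct order is $(\eps\ln^2(1/\eps))^{-n}$. The bounds do not depend on the number of constraints. The lower bounds come from a single Cantor-type example. The upper bound in the critical dimension is obtained by a multiscale argument for piercing convex sets of varying shape.
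\\[.2cm]
{\bf Keywords and phrases.} set-valued optimization, infimum attainment, approximate solution, vectorial relaxation, piercing number
\\[.2cm]
{\bf Mathematics Subject Classification (2020).} 90C29, 52A27, 52A35
\end{abstract}

\section{Introduction}

This paper concerns the minimization of a map $F:\R^n\rightrightarrows\R^q$ with polyhedral convex graph, where $F(x)$ is preferred to $F(u)$ if $F(x)+C\supseteq F(u)$ for a given ordering cone $C$. A solution in the sense of \cite{HeyLoe11,LoeSch13} is a finite set of minimizers whose values generate the infimum. L\"ohne and Schrage \cite{LoeSch13} compute one by solving a vectorial relaxation and assigning a minimizer to each vertex of the infimum. They note that one value $F(x)$ may contain several vertices, and they add a rule which skips vertices already covered.

We ask how much can be gained from such sharing when the infimum is only required within an error $\eps$. Let $N(\eps)$ be the number of minimizers needed in the worst case, the vertices of the infimum being scaled into the unit ball. We prove that $N(\eps)$ has the order of
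\begin{equation}\label{eq_phi}
\varphi(\eps):=\begin{cases}
\eps^{-(q-1)/2} & \text{if } q<2n+1,\\[2pt]
\bigl(\eps\ln^2(1/\eps)\bigr)^{-n} & \text{if } q=2n+1,\\[2pt]
\eps^{-n} & \text{if } q>2n+1.
\end{cases}
\end{equation}
If $x$ is read as a first-stage decision and $F(x)$ as the set of outcomes which remain available, then $N(\eps)$ is the worst-case length of a shortest list containing an $\eps$-optimal first-stage decision for every weighting of the objectives.

For vector optimization the corresponding order is $\eps^{-(q-1)/2}$. It goes back to Dudley \cite{Dud74} and to Bronshtein and Ivanov \cite{BroIva75}; see \cite{AraUluUme23} for an algorithm with this rate. Through the relaxation it is an upper bound for set optimization as well, and this is the closest earlier result. Exact solutions of polyhedral problems are studied further in \cite{Loe23a,Loe23b}, and approximate solution concepts in \cite{CreHamRocSch21}. Short lists of decisions appear, in other models, in robust $K$-adaptability \cite{Kur24} and in planning on finite graphs \cite{Yan26}. The dependence of $N(\eps)$ on the number of variables does not seem to have been considered.

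The threshold $q-1=2n$ has the same origin as a threshold in Sard's theorem. We are led to points in $\R^n$ which vary at most quadratically with a parameter in $\R^{q-1}$, as do the values of a $C^{1,1}$ map on the set where its derivative vanishes. Entropy bounds for such values are due to Yomdin \cite{Yom83}, and null set theorems at the borderline smoothness can be found in \cite{Bat93,Mor01}. Our example adapts the Cantor constructions of that theory \cite{Whi35,Kau79}. The upper bound has an additional difficulty: every parameter measures distances in its own norm, and the ratios of these norms are not bounded by a constant.

\section{Preliminaries}

Throughout, $n\geq 1$, $q\geq 2$, $d:=q-1$ and $0<\eps\leq 1/2$. We write $|\cdot|_p$ for the $\ell_p$-norm, $\B$ for the Euclidean unit ball of $\R^q$ and $\#X$ for the cardinality of $X$. The cone $C\subseteq\R^q$ is polyhedral convex and pointed, and it has nonempty interior. Its polar is $C^\circ:=\{w \mid \forall y\in C: w^Ty\leq 0\}$. The letter $c$ stands for positive constants which depend only on $n$ and $q$ and may change from line to line. We write $f\asymp g$ if $f/g$ lies between two positive constants depending only on $n$, $q$ and $C$.

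Let $F:\R^n\rightrightarrows\R^q$ be such that $\gr F:=\{(x,y)\mid y\in F(x)\}$ is a convex polyhedron. Put $\dom F:=\{x\mid F(x)\neq\emptyset\}$, and let $F(x)\preceq F(u)$ mean $F(x)+C\supseteq F(u)$. The problem is
\begin{equation}\tag{P}\label{p}
\text{minimize } F:\R^n\rightrightarrows\R^q \text{ with respect to } \preceq.
\end{equation}
A point $\bar x\in\dom F$ is a {\em minimizer} if $F(x)\preceq F(\bar x)$ implies $F(\bar x)\preceq F(x)$. Infima are given by
\[ \inf_{x\in X}F(x)=\cl\conv\bigcup_{x\in X}(F(x)+C),\qquad
\PP:=\inf_{x\in\R^n}F(x)=\bigcup_{x\in\R^n}F(x)+C.\]
We assume that \eqref{p} is feasible and bounded, that is, $\emptyset\neq\PP\subseteq\{v\}+C$ for some $v\in\R^q$. Then the polyhedron $\PP$ has the recession cone $C$, and its vertices belong to the convex set $\bigcup_x F(x)$. Their convex hull $K$ therefore satisfies
\begin{equation}\label{eq_K}
\PP=K+C,\qquad K\subseteq\bigcup_{x\in\R^n}F(x).
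\end{equation}
We call \eqref{p} {\em normalized} if, in addition, $K\subseteq\B$. This can be achieved by scaling the values of $F$. No bound is imposed on $\dom F$.

The next definition relaxes infimum attainment in the way which is common in vector optimization, compare \cite{AraUluUme23}. Minimality is not relaxed.

\begin{definition}
A finite set $X\subseteq\dom F$ is an {\em $\eps$-infimizer} for \eqref{p} if
\[ \inf_{x\in X}F(x)+\eps\B\supseteq\PP.\]
It is an {\em $\eps$-solution} if, moreover, all its elements are minimizers. For fixed $n$, $q$ and $C$, we denote by $N(\eps)$ the least number such that every normalized problem has an $\eps$-solution with at most $N(\eps)$ elements.
\end{definition}

Minimality does not cost additional points. This is known from the second phase in \cite{LoeSch13}; for the use of a single linear program compare \cite{Loe23a}.

\begin{lemma}\label{lem_min}
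For every $\bar x\in\dom F$ there is a minimizer $\hat x$ with $F(\hat x)\preceq F(\bar x)$.
\end{lemma}
\begin{proof}
As $\gr F+(\{0\}\times C)$ is a polyhedron, there are $w^1,\dots,w^l\in C^\circ$ such that each $F(x)+C$, $x\in\dom F$, is an intersection of halfspaces with these outer normals. Let $\sigma_j(x):=\max\{(w^j)^Ty\mid y\in F(x)\}$. On $\dom F$, the relation $F(x)\preceq F(u)$ holds if and only if $\sigma_j(x)\geq\sigma_j(u)$ for all $j$. The linear program to maximize $\sum_j(w^j)^Ty^j$ subject to $y^j\in F(x)$ and $(w^j)^Ty^j\geq\sigma_j(\bar x)$, $j=1,\dots,l$, is feasible and bounded. The $x$-part of an optimal solution is the desired point.
\end{proof}

We use three standard facts. First, by John's ellipsoid theorem \cite{Joh48}, applied in the affine hull, every nonempty compact convex set $G\subseteq\R^n$ contains a point $g$ with
\begin{equation}\label{eq_john}
\{g\}+\tfrac1{2n}(G-G)\subseteq G.
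\end{equation}
Secondly, a compact set $V$ which spans $\R^n$ contains vectors $v^1,\dots,v^n$ with
\begin{equation}\label{eq_auer}
\max_{v\in V}|v^Tx|\leq n\max_{i=1,\dots,n}|(v^i)^Tx|\qquad(x\in\R^n).
\end{equation}
This is Auerbach's argument: maximize $|\det(v^1,\dots,v^n)|$ and apply Cramer's rule. A norm of the form $|x|_\Box=|Mx|_\infty$ with an invertible matrix $M$ is called a {\em box norm}. By \eqref{eq_auer}, every norm admits a box norm with $\|\cdot\|\leq|\cdot|_\Box\leq n\|\cdot\|$. Thirdly, in a box norm, a ball of radius $R\geq\delta$ is covered by at most $(2R/\delta)^n$ balls of radius $\delta$.

\section{Vectorial relaxation and piercing}\label{sec_pierce}

The {\em vectorial relaxation} of \eqref{p} is the problem to minimize $y$ with respect to $C$ subject to $(x,y)\in\gr F$. Its infimum is $\PP$, see \cite{LoeSch13}. We start with a set of feasible points of the relaxation, obtained by the projection method of \cite{BroIva75,Dud74}, and then determine how far their $x$-parts may be moved.

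For an integer $k\geq0$ let $\Omega_k:=\{0,\dots,2^k-1\}^d$. Its elements are called {\em sites}. We set
\[ \varrho(z,z'):=1+|z-z'|_\infty\]
and note that $\varrho(z,z'')\leq\varrho(z,z')\varrho(z',z'')$.

Let \eqref{p} be normalized. For $p\in\R^q$ let $y(p)$ be the point of $K$ nearest to $p$. Take one of the $2q$ facets of $[-2,2]^q$ and divide it into congruent closed cubes of side $4\cdot2^{-k}$, indexed by $z\in\Omega_k$ in the natural way. Let $p^z$ be their centers and put $y^z:=y(p^z)$. By \eqref{eq_K} we can choose $x^z$ with $y^z\in F(x^z)$. Define
\begin{equation}\label{eq_G}
G_z:=\conv\left\{x^z+\frac{x^{z'}-x^z}{\varrho(z,z')^2}\;\middle|\; z'\in\Omega_k\right\}\subseteq\dom F.
\end{equation}
A set is said to {\em pierce} the family $(G_z)_{z\in\Omega_k}$ if it meets every member.

\begin{proposition}\label{prop_pierce}
Let $8d\cdot4^{-k}\leq\eps$. If a finite set $X\subseteq\dom F$ pierces the family \eqref{eq_G} of each facet, then $X$ is an $\eps$-infimizer.
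\end{proposition}
\begin{proof}
Put $w(p):=p-y(p)$. For all $p,p'\in\R^q$ we have $w(p')^T(y(p)-y(p'))\leq0$. Using $a^Tb\leq\frac14|a+b|_2^2$ we obtain
\begin{equation}\label{eq_dud}
w(p)^T(y(p)-y(p'))\leq(w(p)-w(p'))^T(y(p)-y(p'))\leq\tfrac14|p-p'|_2^2.
\end{equation}
Let $w$ be a unit vector and let $\bar y$ maximize $w^Ty$ over $K$. For some $t\geq1$, the point $p:=\bar y+tw$ lies on a facet of $[-2,2]^q$, say in the cube with index $z$. We have $y(p)=\bar y$ and $w(p)=tw$. Thus \eqref{eq_dud} yields
\[ w^T(\bar y-y^{z'})\leq4d\cdot4^{-k}\varrho(z,z')^2\leq\tfrac\eps2\,\varrho(z,z')^2\qquad(z'\in\Omega_k).\]
Consequently, all the points
\[ (1-\varrho(z,z')^{-2})\,(x^z,y^z)+\varrho(z,z')^{-2}\,(x^{z'},y^{z'}),\qquad z'\in\Omega_k,\]
belong to the convex set $\{(x,y)\in\gr F\mid w^T(\bar y-y)\leq\eps\}$. For $x\in X\cap G_z$ we therefore find $y\in F(x)$ with $w^Ty\geq w^T\bar y-\eps$. As $w$ was arbitrary, the separation theorem gives $K\subseteq\inf_{x\in X}F(x)+\eps\B$. It remains to add $C$ on both sides.
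\end{proof}

The piercing problem is easier to handle in a symmetric form.

\begin{definition}
A {\em field of order $k$} assigns to each $z\in\Omega_k$ a nonempty finite set $S_z\subseteq\R^n$ and a norm $\|\cdot\|_z$ on $\R^n$ such that
\begin{equation}\label{eq_field}
\|x-x'\|_z\leq\varrho(z,z')^2\qquad(z,z'\in\Omega_k,\ x\in S_z,\ x'\in S_{z'}).
\end{equation}
Let $0<\delta\leq1$. A set $X\subseteq\R^n$ {\em $\delta$-serves} the site $z$ if for each $x\in S_z$ there is $x'\in X$ with $\|x-x'\|_z\leq\delta$. By $\nu(k,\delta)$ we denote the least number such that, in every field of order $k$, all sites are $\delta$-served by some set of at most $\nu(k,\delta)$ points.
\end{definition}

\begin{lemma}\label{lem_sym}
The family \eqref{eq_G} can be pierced by at most $\nu(k,\frac1{8n})$ points.
\end{lemma}
\begin{proof}
Every $G_z$ has the same affine hull $E$ as $\{x^{z'}\mid z'\in\Omega_k\}$. After a translation, $E$ is a linear subspace. Let $[\,\cdot\,]_z$ be the norm on $E$ with unit ball $G_z-G_z$. By \eqref{eq_G} we have $[x^{z'}-x^z]_z\leq\varrho(z,z')^2$ for all $z,z'$. Hence
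\[ [x^{z''}-x^{z'}]_z\leq\varrho(z,z'')^2+\varrho(z,z')^2\leq2\varrho(z,z')^2\varrho(z',z'')^2,\]
which implies $[g-x^{z'}]_z\leq2\varrho(z,z')^2$ for all $g\in G_{z'}$. Choose $g^z\in G_z$ according to \eqref{eq_john}. Then
\[ [g^{z'}-g^z]_z\leq[g^{z'}-x^{z'}]_z+[x^{z'}-x^z]_z+[x^z-g^z]_z\leq4\varrho(z,z')^2.\]
Let $\pi$ be the orthogonal projection onto $E$. The sets $S_z:=\{g^z\}$ and the norms $\|x\|_z:=\frac14[\pi x]_z+|x-\pi x|_2$ form a field. If $\|x-g^z\|_z\leq\frac1{8n}$, then $\pi x\in G_z$ by \eqref{eq_john}.
\end{proof}

A {\em dyadic cube of side $r=2^j$} is a set $Q=\{rz\}+\{0,\dots,r-1\}^d\subseteq\Omega_k$ with $z\in\Z^d$. Given a field, we call $Y\subseteq Q$ {\em $t$-confined in $Q$} if there is a box norm $|\cdot|_\Box$ such that
\begin{itemize}
\item[(i)] $\|\cdot\|_z\leq|\cdot|_\Box$ for all $z\in Y$;
\item[(ii)] $\bigcup_{z\in Y}S_z$ lies in a $|\cdot|_\Box$-ball of radius $tr^2$.
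\end{itemize}

\begin{lemma}\label{lem_triv}
If $Y$ is $t$-confined in a cube of side $r$ and $tr^2\geq1$, then at most $(2tr^2/\delta)^n$ points are needed to $\delta$-serve all sites of $Y$. In every field, $\Omega_k$ is $2n$-confined in itself. In particular, $\nu(k,\delta)\leq(4n\cdot4^k/\delta)^n$.
\end{lemma}
\begin{proof}
For the first statement, cover the ball in (ii) by balls of radius $\delta$. For the second one, note that $\varrho\leq2^k$. By \eqref{eq_field}, the union of all $S_z$ has diameter at most $2\cdot4^k$ in each of the norms $\|\cdot\|_z$, and hence in their maximum $\|\cdot\|$. Take a box norm between $\|\cdot\|$ and $n\|\cdot\|$.
\end{proof}

For $4^k\asymp1/\eps$ we now have two ways to pierce \eqref{eq_G}. One point per site gives the order $\eps^{-d/2}$, and Lemma \ref{lem_triv} gives the order $\eps^{-n}$. The following example shows that the smaller of the two is optimal for $d\neq2n$, and it identifies the candidate for $d=2n$.

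\begin{example}\label{ex_low}
Let $\mathcal A$ be an alphabet of $2^{nd}$ letters and fix bijections
\[ \zeta:\mathcal A\to\{0,\dots,2^n-1\}^d,\qquad\xi:\mathcal A\to\{0,\dots,2^d-1\}^n.\]
Set $g_j:=2^{d(j+1)/2}$, $R_0:=0$ and $R_{j+1}:=2^n(R_j+g_j)$. For a word $a=(a_0,\dots,a_{l-1})\in\mathcal A^l$, $l\geq1$, define
\[ z^a:=\sum_{j<l}(R_j+g_j)\,\zeta(a_j),\qquad x^a:=\sum_{j<l}2^{dj}\,\xi(a_j).\]
The $2^{ndl}$ points $x^a\in\Z^n$ are distinct. By induction, the sum of the first $j$ terms of $z^a$ lies in $[0,R_j]^d$. If $j$ is the last position in which $a$ and $b$ differ, it follows that $|z^a-z^b|_\infty\geq g_j$, while $|x^a-x^b|_\infty<2^{d(j+1)}=g_j^2$. Thus
\begin{equation}\label{eq_cantor}
|x^a-x^b|_\infty\leq|z^a-z^b|_\infty^2\qquad(a,b\in\mathcal A^l).
\end{equation}

Since $C$ is pointed, $C^\circ$ has nonempty interior. Lifting a small cube from a tangent hyperplane to the unit sphere, we obtain $\lambda>0$ and a map $\psi$ from $[0,1]^d$ into the unit vectors of $C^\circ$ with $|\psi(z)-\psi(z')|_2\geq\lambda|z-z'|_\infty$. Put
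\[ y^a:=\psi(z^a/R_l),\qquad\gr F:=\conv\{(x^a,y^a)\mid a\in\mathcal A^l\}.\]
This is a normalized problem. For every word $a$ we have
\begin{equation}\label{eq_loss}
1-(y^a)^Ty\geq\frac{\lambda^2}{2R_l^2}\,|x-x^a|_\infty\qquad((x,y)\in\gr F).
\end{equation}
Indeed, at $(x^b,y^b)$ the left-hand side equals $\frac12|y^a-y^b|_2^2$ and \eqref{eq_cantor} applies. The inequality extends to $\gr F$ by convexity.

Let $R_l^2\leq\lambda^2/(6\eps)$ and let $X$ be an $\eps$-infimizer. As $y^a\in\PP\cap C^\circ$ is a unit vector, there are $x\in X$ and $y\in F(x)$ with $(y^a)^Ty\geq1-\eps$. By \eqref{eq_loss}, $|x-x^a|_\infty\leq1/3$. Different words thus require different points, and $\#X\geq2^{ndl}$.

The three cases of \eqref{eq_phi} are the three cases of a geometric sum:
\[ R_l=2^{nl+d/2}\sum_{j<l}2^{(d/2-n)j}\asymp
\begin{cases}2^{nl}&\text{if }d<2n,\\ l\,2^{nl}&\text{if }d=2n,\\ 2^{dl/2}&\text{if }d>2n.\end{cases}\]
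For small $\eps$ take the largest admissible $l$. Then $R_l\asymp\eps^{-1/2}$, and hence $2^{ndl}\asymp\varphi(\eps)$.
\end{example}

\section{Critical dimension}

In this section $d=2n$, so that a dyadic cube of side $r$ has $(r^2)^n$ sites. The aim is to improve the bound of Lemma \ref{lem_triv} by a factor of order $k^d$. To this end we distribute most sites into sets which are $t$-confined with $t$ of order $k^{-2}$.

We first treat one linear functional at a time. Fix a field and a number $\eta>0$. For $u\in\R^n$ let
\[ Z_u:=\{z\in\Omega_k\mid\forall x\in\R^n:\ |u^Tx|\leq\|x\|_z\}.\]
Let $Q$ be a dyadic cube of side $r$. A pair $(z,z')\in Q\times Q$ is {\em $u$-separated in $Q$} if $|u^T(x-x')|>\eta^2r^2$ for some $x\in S_z$, $x'\in S_{z'}$. If $Q$ meets $Z_u$, let $\beta_u(Q)$ be the proportion of such pairs in $Q\times Q$. Otherwise let $\beta_u(Q):=0$.

The next lemma limits the number of scales on which separation is frequent. Part (i) is a Carleson packing condition, and (ii) follows from it by the usual argument of John--Nirenberg type, compare \cite{JohNir61}. All sums over $Q'$ run over dyadic cubes.

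\begin{lemma}\label{lem_carl}
Let $Q$ be a dyadic cube and $A:=20d/\eta$. Then,
\begin{itemize}
\item[(i)] for every $u\in\R^n$ we have $\sum_{Q'\subseteq Q}\beta_u(Q')\,\#Q'\leq A\,\#Q$;
\item[(ii)] for every nonempty finite set $U\subseteq\R^n$ we have
\[ \sum_{z\in Q}\ \max_{u\in U}\sum_{Q':\,z\in Q'\subseteq Q}\beta_u(Q')\leq2A\ln(2\,\#U)\,\#Q.\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) We may assume that $Q$ meets $Z_u$. Partition $Q$ into {\em cells}, namely the singletons of $Q\cap Z_u$ and the maximal dyadic subcubes which miss $Z_u$. Let $H$ be a cell of side $e_H$, and let $H^+$ consist of the sites at $\ell_\infty$-distance at most $1$ from $H$. Either $H$ or its dyadic parent contains some $z^*\in Z_u$, and $\varrho(z^*,z)\leq3e_H$ for $z\in H^+$. By \eqref{eq_field}, the numbers $u^Tx$ with $x\in S_z$, $z\in H^+$, lie in an interval $I_H$ of length $18e_H^2$.

Let $Q'\subseteq Q$ be a dyadic cube of side $r$ which meets $Z_u$. It is a union of cells. Choose $z,z'\in Q'$ independently and uniformly. Join them by the lattice path which adjusts the coordinates $1,\dots,d$ in this order. Its $i$-th leg lies on a line which is uniformly distributed among the $r^{d-1}$ lattice lines of $Q'$ in direction $i$. Hence the path meets a given cell $H\subseteq Q'$ with probability at most $d(e_H/r)^{d-1}$.

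The intervals $I_H$ of consecutive cells on the path intersect. If $(z,z')$ is $u$-separated in $Q'$, the sum of $18e_H^2$ over the distinct cells on the path therefore exceeds $\eta^2r^2$. The sum of $\min\{1,25e_H^2/(\eta r)^2\}$ over these cells is then at least $1$. Taking expectations, we get
\[ \beta_u(Q')\,\#Q'\leq d\sum_{H\subseteq Q'}e_H^{d-1}\,r\min\Bigl\{1,\frac{25e_H^2}{\eta^2r^2}\Bigr\}.\]
A cell lies in at most one dyadic cube of each side, and $\sum_{j\in\Z}2^j\min\{1,b^24^{-j}\}\leq4b$ for $b>0$. Using this with $b=5e_H/\eta$, summation over $Q'$ gives the bound $A\sum_He_H^d=A\,\#Q$.

(ii) Let $B_u(z)$ be the inner sum. The dyadic cubes containing $z$ form a chain. For an integer $s\geq1$, applying (i) $s$ times yields
\[ \sum_{z\in Q}B_u(z)^s\leq s!\sum_{Q\supseteq Q_1\supseteq\dots\supseteq Q_s}\beta_u(Q_1)\cdots\beta_u(Q_s)\,\#Q_s\leq s!\,A^s\,\#Q.\]
So the mean of $\exp(B_u/(2A))$ over $Q$ is at most $2$, and the mean of $\exp(\max_{u\in U}B_u/(2A))$ is at most $2\,\#U$. Jensen's inequality completes the proof.
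\end{proof}

To keep $U$ small, sites with a very long unit ball will be served separately. For this we use a random net of the kind introduced in \cite{HauWel87}.

\begin{lemma}\label{lem_net}
For each integer $L\geq2$ there is a set $\Lambda\subseteq\Z^n$, consisting of at most $cL^{n-1}\ln L$ residue classes modulo $L\Z^n$, which meets $\{x\}+[0,1]v+[-2,2]^n$ for all $x,v\in\R^n$ with $|v|_\infty=L$.
\end{lemma}
\begin{proof}
Round $x$ and $v$ to nearest integer vectors $x'$ and $v'$, so that $|v'|_\infty=L$. For $j=0,\dots,L-1$, add to $x'$ the rounded vector $jv'/L$, using a fixed rounding rule. The resulting point has $\ell_\infty$-distance at most $3/2$ from $x+jv/L$. These $L$ points are distinct modulo $L\Z^n$, as is seen in a coordinate where $v'$ equals $\pm L$. At most $T:=L^n(2L+1)^n$ sets of $L$ residue classes arise in this way. If $\lceil L^{n-1}\ln T\rceil$ classes are drawn independently and uniformly, each of these sets is missed with probability less than $1/T$. Hence some choice meets them all.
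\end{proof}

The two lemmas allow us to improve the confinement by passing to smaller cubes.

\begin{lemma}\label{lem_step}
Let $Y$ be $t$-confined in a dyadic cube $Q$ of side $r$. Let $t'>0$, and let $L$ and $m$ be integers with $2\leq L\leq tr^2$ and $1\leq m\leq\log_2r$. Put
\[ \gamma:=\Bigl(\frac{\ln L}{m\sqrt{t'}}\Bigr)^{1/2}.\]
Then $Y$ can be partitioned into
\begin{itemize}
\item[(a)] a set which is $\delta$-served by at most $c\,(t/\delta)^nL^{-1}(\ln L)\,\#Q$ points;
\item[(b)] a set of at most $c\gamma\,\#Q$ discarded sites;
\item[(c)] sets which are $t'$-confined in pairwise disjoint dyadic subcubes of $Q$ of side at least $2^{-m}r$.
\end{itemize}
\end{lemma}
\begin{proof}
After a linear change of coordinates in $\R^n$, the box norm which confines $Y$ is $|\cdot|_\infty$. Call $z\in Y$ {\em long} if there is some $v$ with $|v|_\infty=L$ and $\|v\|_z\leq1$, and {\em short} otherwise.

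Let $z$ be long and $x\in S_z$. Lemma \ref{lem_net}, applied to $3x/\delta$ and $v$, gives $x'\in\frac\delta3\Lambda$ with $\|x'-x\|_z\leq\delta$ and $|x'-x|_\infty\leq(L+2)/3\leq tr^2$. Thus all long sites are $\delta$-served by the points of $\frac\delta3\Lambda$ in one $\ell_\infty$-ball of radius $2tr^2$. Each residue class contributes at most $(13tr^2/(\delta L))^n$ such points. Since $r^{2n}=\#Q$, the long sites form a set as in (a).

For a short site we have $L^{-1}|\cdot|_\infty\leq\|\cdot\|_z\leq|\cdot|_\infty$. The dual norm thus satisfies $|\cdot|_1\leq\|\cdot\|_z^*\leq L|\cdot|_1$. Let
\[ U:=\{u\in(2nL)^{-1}\Z^n\mid|u|_1\leq1\},\qquad\#U\leq(4nL+1)^n.\]
Given $x\in\R^n$, choose $\bar u$ with $\|\bar u\|_z^*=1$ and $\bar u^Tx=\|x\|_z$. Round $\bar u/2$ to a nearest point $u$ of $(2nL)^{-1}\Z^n$. Then $\|u-\bar u/2\|_z^*\leq1/4$. It follows that $u\in U$, $z\in Z_u$ and $u^Tx\geq\|x\|_z/4$. By \eqref{eq_auer}, there is a set $U_z\subseteq\{u\in U\mid z\in Z_u\}$ of $n$ vectors with
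\begin{equation}\label{eq_Uz}
\|x\|_z\leq4n\max_{u\in U_z}|u^Tx|\qquad(x\in\R^n).
\end{equation}

Set $\eta:=\sqrt{t'}/(2n)$, and let $Q_j(z)$ be the dyadic cube of side $2^{-j}r$ which contains $z$. Lemma \ref{lem_carl} (ii) gives
\[ \sum_{j=1}^m\ \sum_{z\text{ short}}\ \sum_{u\in U_z}\beta_u(Q_j(z))\leq c\,\frac{\ln L}{\sqrt{t'}}\,\#Q=c\,m\gamma^2\,\#Q.\]
Fix an index $j$ whose term is at most $c\gamma^2\,\#Q$. Discard each short site $z$ with $\beta_u(Q_j(z))>\gamma$ for some $u\in U_z$. There are at most $c\gamma\,\#Q$ such sites.

Let $Q'\subseteq Q$ be a dyadic cube of side $r':=2^{-j}r$ in which the set $Y'$ of remaining short sites is nonempty. Apply \eqref{eq_auer} to $V:=\bigcup_{z\in Y'}U_z$ and put
\[ |x|_\Box:=4n^2\max_{i=1,\dots,n}|(v^i)^Tx|.\]
By \eqref{eq_Uz}, $\|\cdot\|_z\leq|\cdot|_\Box$ for all $z\in Y'$. Each $v^i$ belongs to $U_z$ for some $z\in Y'$. Hence $Q'$ meets $Z_{v^i}$, and the proportion of $v^i$-separated pairs in $Q'$ is at most $\gamma$. By averaging, there is $z^0\in Q'$ such that at most $n\gamma\,\#Q'$ sites $z$ form a $v^i$-separated pair $(z^0,z)$ for some $i$. Discard those which lie in $Y'$, and fix $x^0\in S_{z^0}$. For every other $z\in Y'$ and every $x\in S_z$ we have
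\[ |x-x^0|_\Box\leq4n^2\eta^2r'^2=t'r'^2.\]
So the rest of $Y'$ is $t'$-confined in $Q'$. Over all $Q'$, at most $n\gamma\,\#Q$ further sites have been discarded.
\end{proof}

A single application of this lemma would lose a power of $\ln k$ in the final bound. We avoid the loss by lowering $t$ and $L$ together, in such a way that all errors are summable.

\begin{lemma}\label{lem_most}
In every field of order $h\geq1$, some set of at most $c\,\delta^{-n}h^{-d}2^{dh}$ points $\delta$-serves all but at most $2^{-d-1}2^{dh}$ sites.
\end{lemma}
\begin{proof}
For $i\geq1$ put
\[ t_i:=16^ih^{-2},\qquad m_i:=\lceil2^{-i}h\rceil,\qquad L_i:=2^{(4n+1)i}.\]
We will use Lemma \ref{lem_step} with $(t,t',L,m)=(t_i,t_{i-1},L_i,m_i)$. The corresponding value $\gamma_i$ satisfies $\gamma_i^2\leq4(4n+1)\,i\,2^{-i}$. We can thus fix $i_0\geq2$, depending only on $n$, such that the bounds $c\gamma_i$ from (b), summed over $i>i_0$, give at most $2^{-d-1}$.

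Let $I\geq i_0$ be minimal with $t_I\geq2n$. Then $I\leq c+\frac12\log_2h$, and $L_I$ is bounded by a polynomial in $h$. Hence there is $h_0$, depending only on $n$, such that for $h\geq h_0$,
\begin{equation}\label{eq_room}
\sum_{i=i_0+1}^Im_i\leq\frac h4+I\leq\frac h2\qquad\text{and}\qquad L_I\leq2^hh^{-2}.
\end{equation}
For $h<h_0$ the claim follows from Lemma \ref{lem_triv}. Let $h\geq h_0$.

By Lemma \ref{lem_triv}, $\Omega_h$ is $t_I$-confined in itself. We perform rounds $i=I,I-1,\dots,i_0+1$. Round $i$ starts with $t_i$-confined sets in pairwise disjoint cubes and applies Lemma \ref{lem_step} to each of them. The sets in (c) are passed to the next round. By \eqref{eq_room}, all cubes which occur have side $r\geq2^{h/2}$, and the requirements $m_i\leq\log_2r$ and $L_i\leq t_ir^2$ are met.

By the choice of $i_0$, at most $2^{-d-1}2^{dh}$ sites are discarded altogether. The number of points used for (a) in round $i$ is at most
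\[ c\,(t_i/\delta)^nL_i^{-1}(\ln L_i)\,2^{dh}\leq c\,i\,2^{-i}\,\delta^{-n}h^{-d}2^{dh},\]
and $\sum_ii\,2^{-i}$ converges. The sets which remain at the end are $t_{i_0}$-confined in disjoint cubes with $t_{i_0}r^2\geq1$. By Lemma \ref{lem_triv}, they are $\delta$-served by at most $(2t_{i_0}/\delta)^n2^{dh}\leq c\,\delta^{-n}h^{-d}2^{dh}$ points in total.
\end{proof}

The discarded sites are handled by recursion. We apply the last lemma to blocks of sites, so that each discarded block is again a field, of about half the order.

\begin{proposition}\label{prop_crit}
If $d=2n$, then $\nu(k,\delta)\leq c\,\delta^{-n}(k+1)^{-d}2^{dk}$ for all $k\geq0$ and $0<\delta\leq1$.
\end{proposition}
\begin{proof}
Let
\[ \theta_k:=(k+1)^d2^{-dk}\sup_{0<\delta\leq1}\delta^n\nu(k,\delta).\]
By Lemma \ref{lem_triv}, $\theta_k$ is finite and $\theta_0\leq(4n)^n$. Consider a field of order $k\geq1$. Put $h:=\lceil k/2\rceil$, $l:=k-h$ and $a:=2^l$. For $z\in\Omega_h$ let $Q_z:=\{az\}+\Omega_l$ and
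\[ S'_z:=\bigcup_{v\in Q_z}S_v,\qquad\|\cdot\|'_z:=\frac1{2a^2}\max_{v\in Q_z}\|\cdot\|_v.\]
This is a field of order $h$. To see it, note that $\varrho(v,v')\leq a\varrho(z,z')$ for $v\in Q_z$, $v'\in Q_{z'}$. For $x\in S'_z$, $x'\in S'_{z'}$, $v\in Q_z$ and any $x''\in S_v$ we obtain
\[ \|x-x'\|_v\leq\|x-x''\|_v+\|x''-x'\|_v\leq a^2+a^2\varrho(z,z')^2\leq2a^2\varrho(z,z')^2.\]

Apply Lemma \ref{lem_most} to the new field with $\delta/(2a^2)$ in place of $\delta$. Whenever $z$ is served there, all sites of $Q_z$ are $\delta$-served in the original field. On each of the remaining blocks, the original field is, up to a shift of the sites, a field of order $l$. Since $a^{2n}=2^{dl}$, we get
\[ \nu(k,\delta)\leq c\,\delta^{-n}h^{-d}2^{dk}+2^{-d-1}2^{dh}\,\nu(l,\delta).\]
As $k+1\leq3h$ and $k+1\leq2(l+1)$, this implies $\theta_k\leq c+\frac12\theta_l$. Since $l<k$, induction yields $\theta_k\leq\max\{2c,\theta_0\}$.
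\end{proof}

\section{Algorithm}

We return to arbitrary $n$ and $q$. The construction amounts to inserting a piercing step between the two phases of the method in \cite{LoeSch13}.

\subsubsection*{Algorithm \textsc{SetPierce}.}

\noindent Input:\\
\indent a normalized problem \eqref{p} and $\eps\in(0,1/2]$;

\smallskip\noindent Output:\\
\indent an $\eps$-solution $X$ of \eqref{p};

\smallskip\noindent Phase 1:\\
\indent solve the vectorial relaxation to obtain $K$;\\
\indent $k\leftarrow$ least integer with $8d\cdot4^{-k}\leq\eps$; \ $X\leftarrow\emptyset$;

\noindent Phase 2:\\
\indent {\bf for} each facet of $[-2,2]^q$ {\bf do}\\
\indent\indent compute the polytopes $G_z$, $z\in\Omega_k$, according to \eqref{eq_G};\\
\indent\indent add to $X$ a smallest set which pierces them;\\
\indent {\bf end};

\noindent Phase 3:\\
\indent replace each $\bar x\in X$ by a minimizer $\hat x$ with $F(\hat x)\preceq F(\bar x)$.

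\bigskip\noindent
For $n=1$ the sets $G_z$ are intervals, and a smallest piercing set is found by scanning their right endpoints. In general it can be found by testing the partitions of $\Omega_k$ with linear programs. Our result concerns the size of the output, and we make no claim about the running time.

\begin{theorem}
Let $n\geq1$, $q\geq2$, and let $\varphi$ be given by \eqref{eq_phi}. For every normalized problem and every $\eps\in(0,1/2]$, \textsc{SetPierce} returns an $\eps$-solution with at most $c\,\varphi(\eps)$ elements, where $c$ depends only on $n$ and $q$. This order is optimal for every ordering cone $C$, that is,
\[ N(\eps)\asymp\varphi(\eps).\]
\end{theorem}
\begin{proof}
A smallest piercing set lies in the union of the sets $G_z$ and hence in $\dom F$. By Proposition \ref{prop_pierce}, phase 2 ends with an $\eps$-infimizer. Phase 3 can be carried out by Lemma \ref{lem_min}. It does not increase $\#X$, and it can only enlarge the set $\inf_{x\in X}F(x)$. So the output is an $\eps$-solution.

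By Lemma \ref{lem_sym},
\[ \#X\leq2q\min\bigl\{2^{dk},\ \nu\bigl(k,\tfrac1{8n}\bigr)\bigr\}.\]
We have $8d/\eps\leq4^k<32d/\eps$. If $d<2n$, the first term of the minimum gives $\#X\leq c\,\eps^{-d/2}$. If $d>2n$, Lemma \ref{lem_triv} gives $\#X\leq c\,\eps^{-n}$. If $d=2n$, Proposition \ref{prop_crit} gives $\#X\leq c\,\eps^{-n}(\ln(1/\eps))^{-2n}$.

The lower bound follows from Example \ref{ex_low} when $\eps$ is below a threshold depending on $n$, $q$ and $C$. For the remaining $\eps$ it follows from $N(\eps)\geq1$.
\end{proof}

The theorem tells us when the sharing of points improves on the order known from vector optimization.

\begin{corollary}
We have $N(\eps)=o(\eps^{-(q-1)/2})$ as $\eps\to0$ if and only if $q\geq2n+1$.
\end{corollary}

For $n\geq q/2$, therefore, no rule for skipping or merging points can lower the worst-case order given by the vectorial relaxation. For a single variable, the orders are $\eps^{-1/2}$ with two objectives, $\eps^{-1}(\ln(1/\eps))^{-2}$ with three objectives, and $\eps^{-1}$ with four or more.

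We close with two extensions which need no change in the proofs. No particular representation of $\gr F$ has been used. If the graph is given as the projection of a polyhedron, the auxiliary variables do not count towards $n$. Moreover, polyhedrality enters the upper bound only through \eqref{eq_K} and Lemma \ref{lem_min}. Hence an $\eps$-infimizer with at most $c\,\varphi(\eps)$ elements exists for every map with convex graph which satisfies \eqref{eq_K} for some nonempty compact convex set $K\subseteq\B$.

\begin{thebibliography}{99}

\bibitem{AraUluUme23} \c{C}.~Ararat, F.~Ulus and M.~Umer. Convergence analysis of a norm minimization-based convex vector optimization algorithm. arXiv:2302.08723, 2023.

\bibitem{Bat93} S.~M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. {\em Proc. Amer. Math. Soc.}, 117:279--283, 1993.

\bibitem{BroIva75} E.~M. Bronshtein and L.~D. Ivanov. The approximation of convex sets by polyhedra. {\em Siberian Math. J.}, 16:852--853, 1975.

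\bibitem{CreHamRocSch21} G.~P. Crespi, A.~H. Hamel, M.~Rocca and C.~Schrage. Set relations via families of scalar functions and approximate solutions in set optimization. {\em Math. Oper. Res.}, 46(1):361--381, 2021.

\bibitem{Dud74} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. {\em J. Approx. Theory}, 10:227--236, 1974.

\bibitem{HauWel87} D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. {\em Discrete Comput. Geom.}, 2:127--151, 1987.

\bibitem{HeyLoe11} F.~Heyde and A.~L\"ohne. Solution concepts in vector optimization: a fresh look at an old story. {\em Optimization}, 60(12):1421--1440, 2011.

\bibitem{Joh48} F.~John. Extremum problems with inequalities as subsidiary conditions. In {\em Studies and Essays Presented to R.~Courant on his 60th Birthday}, pages 187--204. Interscience, New York, 1948.

\bibitem{JohNir61} F.~John and L.~Nirenberg. On functions of bounded mean oscillation. {\em Comm. Pure Appl. Math.}, 14:415--426, 1961.

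\bibitem{Kau79} R.~Kaufman. A singular map of a cube onto a square. {\em J. Differential Geom.}, 14(4):593--594, 1979.

\bibitem{Kur24} J.~Kurtz. Bounding the optimal number of policies for robust $K$-adaptability. arXiv:2409.12630, 2024.

\bibitem{Loe23a} A.~L\"ohne. Existence of solutions for polyhedral convex set optimization problems. arXiv:2304.09298, 2023.

\bibitem{Loe23b} A.~L\"ohne. A solution method for arbitrary polyhedral convex set optimization problems. arXiv:2310.06602, 2023.

\bibitem{LoeSch13} A.~L\"ohne and C.~Schrage. An algorithm to solve polyhedral convex set optimization problems. {\em Optimization}, 62(1):131--141, 2013. Updated version: arXiv:1210.0729.

\bibitem{Mor01} C.~G.~T. de~A. Moreira. Hausdorff measures and the Morse--Sard theorem. {\em Publ. Mat.}, 45:149--162, 2001.

\bibitem{Whi35} H.~Whitney. A function not constant on a connected set of critical points. {\em Duke Math. J.}, 1:514--517, 1935.

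\bibitem{Yan26} Y.~Yang. Lossless first-action menus for linear-reward planning. arXiv:2611.19795, 2026.

\bibitem{Yom83} Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. {\em Math. Ann.}, 264:495--515, 1983.

\end{thebibliography}

\end{document}
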